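# The Chvátal Rank of a Typical Minimal Binary-Integer Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variables of a 0-1 knapsack constraint form a minimal cover, one Chvátal-Gomory cut gives the integer hull. We ask how many rounds of cuts are needed for the minimal binary-integer covers of Lejeune and Margot. We treat covers with $n$ binary variables and one general integer variable, which has the smallest coefficient and only its implied upper bound. Suppose that the data, divided by this coefficient, have independent uniform fractional parts. We prove that, for every fixed $\epsilon>0$, at least $n^{3/2-\epsilon}$ rounds are needed with probability tending to one. This remains true after adding every valid integral inequality whose coefficient on the integer variable is at most $3^n$, and it extends to random integer data with $O(n)$ bits. The exponent is exact for the facets that give the bound: they have rank $O((n\log n)^{3/2})$. For the whole hull we prove the upper bound $O(n^2\log n)$.

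**Keywords:** Chvátal rank, binary-integer knapsack constraint, minimal cover, random instance, Smith normal form

## 1 Introduction

We study the knapsack set

$$X=\Big\{(x,y)\in\{0,1\}^n\times\mathbb Z:\ \sum_{j=1}^n a_jx_j+a_yy\le b,\ 0\le y\le M\Big\}. \tag{1}$$

Lejeune and Margot [9] met this set in a ship scheduling problem. There $y$ counts frequent short trips and the $x_j$ stand for occasional long ones, so that $a_y$ is usually the smallest coefficient. They extended the notion of a minimal cover to $X$ and derived two closed-form families of inequalities, together with the Convex Hull inequalities, which come from a planar projection.

A binary minimal cover needs a single cut. We ask what replaces this fact when one light integer variable is present: *how many rounds of Chvátal-Gomory cuts [3] does a typical minimal binary-integer cover need?* One might expect very few, since $y$ behaves more and more like a continuous variable as $a_y$ decreases. We show that at least $n^{3/2-o(1)}$ rounds are needed. We also show that $3/2$ is the exact exponent for the facets lying closest to the knapsack constraint.

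The closest earlier results concern polytopes in $[0,1]^n$. Chvátal, Cook and Hartmann [5] proved lower bounds for the usual relaxations of several combinatorial problems, none of them more than linear in the dimension. Polynomial upper bounds are due to Bockmayr et al. [2] and to Eisenbrand and Schulz [7]. Rothvoß and Sanità [12] obtained the first superlinear lower bound, $\Omega(n^2)$, and Del Pia [6] recently proved a matching upper bound. The polytope of [12] is built for the purpose, by attaching a fractional vertex to an integer hull. Random knapsack problems with large coefficients are known to be hard for enumeration methods [4]. We know of no earlier superlinear rank bound for the ordinary relaxation of a random constraint with at most one non-binary variable.

Two ideas are taken from this literature. Following [12], we track one point through the successive closures and show that only cuts with large coefficients can remove it. Following [7], we prove upper bounds by repeatedly doubling a rounded normal vector. The new difficulty is that the facets are selected by the random data and cannot be designed. We resolve it with a volume comparison and a large deviation estimate for the Smith normal form of a 0-1 matrix.

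Section 2 gives the model and the main theorem. Section 3 introduces rigid bases, which certify high rank. Section 4 proves the theorem and compares the resulting facets with the inequalities of [9]. Section 5 treats integer data and the limit $a_y\to0$, and Section 6 concludes.

## 2 Problem Description

Throughout, $n\ge2$ and the data are real numbers satisfying

$$0<a_y\le\min_j a_j,\qquad \sum_{j=1}^n a_j\le b,\qquad M=\lfloor b/a_y\rfloor. \tag{2}$$

Let $K=\lfloor (b-\sum_ja_j)/a_y\rfloor+1$. The point $x=(1,\dots,1)$, $y=K$ is infeasible, and it becomes feasible when any coordinate is decreased by one. Thus $(\{1,\dots,n\},K)$ is a minimal cover in the sense of [9].

**Slacks and facets.** Put $d=n+1$ and write $\hat x=(1,x)\in\mathbb R^d$. For $x\in\{0,1\}^n$ define

$$\theta=\frac{(b,-a_1,\dots,-a_n)}{a_y},\qquad \eta(x)=\lfloor\theta\cdot\hat x\rfloor,\qquad s(x)=\theta\cdot\hat x-\eta(x).$$

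Then $X$ consists of the integer points with $x\in\{0,1\}^n$ and $0\le y\le\eta(x)$. We call $s(x)$ the *slack* of $x$. Let $g$ be the convex envelope of $s$ on $[0,1]^n$. Then

$$\operatorname{conv}X=\{(p,y):\ p\in[0,1]^n,\ 0\le y\le\theta\cdot\hat p-g(p)\}.$$

An *upper facet* $F$ is a facet defined by an inequality $y\le\pi\cdot\hat x$. All other facets are variable bounds. Let $\bar F$ be the projection of $F$ to $[0,1]^n$. The *depth* and the *weight* of $F$ are

$$\operatorname{dep}(F)=\max_{x\in\{0,1\}^n}(\theta-\pi)\cdot\hat x,\qquad w(F)=\int_{\bar F}g(p)^{-d}\,dp.$$

The depth is less than one, because $\pi\cdot\hat x\ge\eta(x)$. We call $F$ *shallow* if $\operatorname{dep}(F)\le n^72^{-n}$. The weight is finite when all slacks are positive. It is proportional to a cone volume (Section 4.3) and favors facets close to the knapsack hyperplane.

These quantities can be defined from any $\theta\in\mathbb R^d$. Adding an integer vector to $\theta$ shears the upper facets and leaves slacks, depths and weights unchanged. This reduction to fractional parts is familiar from unsplittable arc sets [1].

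We say that the data are *random* if they satisfy (2) and $\theta$ is uniformly distributed modulo $\mathbb Z^d$. An example is $a_y=1$, with the $a_j$ uniform on $[1,2)$ and $b$ uniform on $[2n,2n+1)$, all independent.

**Rank.** An affine function $f(x,y)=c\cdot\hat x-ty$ is *integral* if $c\in\mathbb Z^d$ and $t\in\mathbb Z$. It is *valid* if $f\ge0$ on $X$. We call $t$ its *$y$-coefficient*. The Chvátal-Gomory closure of a compact convex set $S$ is

$$S'=\{q\in S:\ f(q)\ge0\text{ for every integral }f\text{ with }f>-1\text{ on }S\},$$

and $S^{(i)}$ is its $i$-th iterate. The *rank* of an inequality relative to $S$ is the least $i$ for which it holds on $S^{(i)}$.

Unless stated otherwise, rank is taken relative to the linear relaxation $P$ of (1). The Chvátal rank of $P$ is the largest rank of a facet of $\operatorname{conv}X$. We also use the stronger relaxation

$$P^+=\{q\in P:\ f(q)\ge0\text{ for every integral valid }f\text{ with }y\text{-coefficient at most }3^n\}.$$

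Since $P^+\subseteq P$, lower bounds relative to $P^+$ also hold relative to $P$.

**Theorem 2.1** *Fix $0<\epsilon\le1/2$. For random data, the following statements hold with probability tending to one as $n\to\infty$.*

*(i) The shallow facets of rank at least $n^{3/2-\epsilon}$ relative to $P^+$ carry at least a fraction $1-2/n$ of the total weight of the upper facets. In particular, the Chvátal rank of $P$ is at least $n^{3/2-\epsilon}$.*

*(ii) Every shallow facet has rank at most $C(n\ln n)^{3/2}$, where $C$ is an absolute constant.*

## 3 Rigid Bases

A *basis* is a nonsingular matrix $B$ with rows $\hat x^1,\dots,\hat x^d$, where $x^i\in\{0,1\}^n$. Put $\eta_B=(\eta(x^1),\dots,\eta(x^d))$. The basis *belongs to* the upper facet $y\le\pi\cdot\hat x$ if $B\pi=\eta_B$.

Every upper facet has a basis, and a basis belongs to at most one upper facet. Hadamard's inequality gives $|\det B|\le d^{d/2}$.

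**Definition 3.1** *Let $R$ be a positive integer. A basis $B$ is $R$-rigid if there are no $c\in\mathbb Z^d$ and $t\in\{1,\dots,4^n\}$ such that*

$$k=Bc-t\eta_B\ge0\qquad\text{and}\qquad\sum_{i=1}^dk_i\le dR. \tag{3}$$

Rigidity depends only on $\theta$ modulo $\mathbb Z^d$. The next proposition adapts the argument of Rothvoß and Sanità [12].

**Proposition 3.2** *Let $n$ be sufficiently large and $2\le R\le n$, and suppose that all slacks are at least $3^{-n}$. If an $R$-rigid basis belongs to $F$, then the rank of $F$ relative to $P^+$ exceeds $(R-1)n/4$.*

*Proof.* Let $\bar q$ be the barycenter of the points $(x^i,\eta(x^i))$, and put $q(h)=\bar q+(0,h)$. For $h>0$ this point violates the inequality of $F$.

Let $f=c\cdot\hat x-ty$ be integral and valid. Then $Bc-t\eta_B\ge0$, and the mean of the entries of this vector is $f(\bar q)$. Hence

$$f(q(h))=f(\bar q)-th,\qquad f(\bar q)\ge0,\qquad f(\bar q)>R\ \text{ if }1\le t\le4^n. \tag{4}$$

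By (4), the point $q(3^{-n})$ satisfies all integral valid inequalities with $t\le3^n$, including the variable bounds. It satisfies the knapsack constraint because all slacks are at least $3^{-n}$. So $q(3^{-n})\in P^+$.

Now let $S\supseteq X$ be compact and convex, and suppose that $q(h)\in S$ with $h\ge R4^{-n}$. Put $h'=(1-1/R)h$. We claim that $q(h')\in S'$.

The point lies in $S$ by convexity. If it is not in $S'$, there is an integral $f$ with $f>-1$ on $S$ and $f(q(h'))<0$. This $f$ is valid, so (4) gives $t\ge1$ and $f(\bar q)<th$. Moreover,

$$th/R=f(q(h'))-f(q(h))<1.$$

Thus $t<4^n$ and $f(\bar q)<R$, contradicting (4). This proves the claim.

For $i\le(R-1)n/4$ and large $n$ we have

$$h_i:=3^{-n}(1-1/R)^i\ge3^{-n}e^{-n/4}\ge R4^{-n},$$

because $\ln(4/3)>1/4$. By induction, $q(h_i)\in(P^+)^{(i)}$ for all these $i$. □

The origin of the exponent $3/2$ can now be seen. There are roughly $R^d$ vectors $k$ in (3), while the group $\mathbb Z^d/B\mathbb Z^d$ can have roughly $n^{d/2}$ elements. So there is room for rigidity until $R$ is near $\sqrt n$. We must show that the bases of actual facets use this room.

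## 4 Rank of the Facets of a Binary-Integer Cover

### 4.1 Upper Bounds

**Theorem 4.1** *Let the data satisfy (2). Let $F$ be an upper facet of depth at most $\delta$, where $0<\delta\le1$, and let $A=\{x\in\{0,1\}^n:s(x)\le2\delta\}$. Then $F$ has rank*

$$O\big(n^{3/2}\ln n\,\sqrt{\ln(2|A|)}\big),$$

*with an absolute implied constant. In particular, taking $\delta=1$, the Chvátal rank of $P$ is $O(n^2\ln n)$.*

The proof uses an auxiliary sequence of relaxations. Put $Q_0=P$ and

$$Q_{j+1}=\{q\in Q_j:\ f(q)\ge0\text{ for every integral valid }f\text{ with }f\ge-1\text{ on }Q_j\}.$$

Each $Q_j$ contains $\operatorname{conv}X$. For an integral valid $f$ and an integer $m\ge0$, repeated use of the definition gives

$$f\ge-m\text{ on }Q_j\quad\Longrightarrow\quad f\ge0\text{ on }Q_{j+m}. \tag{5}$$

The next two lemmas are versions of the face induction and the scaling argument of [2, 7].

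**Lemma 4.2** *For every $j\ge0$ we have $P^{(2n+2j)}\subseteq Q_j$.*

*Proof.* Let $S\subseteq[0,1]^n\times\mathbb R$ be compact and convex. Suppose that $f$ and $\varphi$ are integral, that $\varphi\ge0$ on $S$, and that $f>-1$ on $S\cap\{\varphi=0\}$. By compactness, $f+N\varphi>-1$ on $S$ for all large integers $N$, so $f+N\varphi\ge0$ on $S'$. This has two consequences.

(a) For a face $\Phi$ of the cube, write $S|_\Phi=S\cap(\Phi\times\mathbb R)$. Choosing $\varphi$ to expose $\Phi$ gives $S'|_\Phi\subseteq(S|_\Phi)'$.

(b) Let $f$ be integral, with $f\ge-1$ on $S$ and $f\ge0$ on $S\cap\{x_i\in\{0,1\}\}$ for some $i$. Then $f\ge0$ on $S''$. Indeed, put $\varphi=f+1$. On $S\cap\{\varphi=0\}$ we have $0<x_i<1$. So both $x_i-1+N\varphi$ and $-x_i+N\varphi$ are nonnegative on $S'$. Adding them gives $f>-1$ on $S'$.

We show by induction on $k+j$ that $P^{(2k+2j)}|_\Phi\subseteq Q_j$ for every face $\Phi$ of dimension $k$. This is trivial for $j=0$. For $k=0$ and $j\ge1$, (a) gives $P'|_\Phi\subseteq\operatorname{conv}X$.

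For $k,j\ge1$, put $S=P^{(2k+2j-2)}|_\Phi$. By induction, $S\subseteq Q_{j-1}$, and the parts of $S$ over the facets of $\Phi$ lie in $Q_j$. Apply (b), with $x_i$ a free coordinate of $\Phi$, to each function defining $Q_j$. This gives $S''\subseteq Q_j$. Using (a) twice completes the induction. □

**Lemma 4.3** *Let $f=\pi\cdot\hat x-ty$ be valid, with $\pi\in\mathbb R^d$ and $t\in\mathbb Z$. If $f\ge-2d$ on $P$, then $f\ge-d2^{-i}$ on $Q_{2d(i+1)}$ for every $i\ge0$.*

*Proof.* Put $f_i=\lceil2^i\pi\rceil\cdot\hat x-2^ity$, where the rounding is coordinatewise. On $P$ we have $2^if\le f_i\le2^if+d$. So $f_i$ is integral and valid, and $f_0\ge-2d$ on $Q_0$.

If $f_i\ge-2d$ on $Q_{2di}$, then $f_i\ge0$ on $Q_{2d(i+1)}$ by (5). On that set $2^if\ge-d$, and therefore $f_{i+1}\ge-2d$. The lemma follows by induction. □

*Proof of Theorem 4.1.* Let $f=\pi\cdot\hat x-y$ define $F$. Then $f\ge-\delta$ on $P$. If $(x,y)\in X$ and $x\notin A$, then

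$$f(x,y)\ge s(x)-(\theta-\pi)\cdot\hat x>\delta. \tag{6}$$

In particular $A$ is nonempty. Put $\Delta=\lceil\sqrt{d\ln(2|A|)}\rceil$ and $H=\lfloor d/\delta\rfloor$.

For an integer $t\ge1$, round the coordinates of $t\pi$ to adjacent integers, independently and without bias. By Hoeffding's inequality, the error at a given $\hat x$ exceeds $\Delta$ in absolute value with probability at most $2e^{-2\Delta^2/d}<1/|A|$. So there is $\xi_t\in[-1,1]^d$ such that

$$t\pi+\xi_t\in\mathbb Z^d,\qquad|\xi_t\cdot\hat x|\le\Delta\quad\text{for all }x\in A.$$

Both functions $Hf+\Delta\pm\xi_t\cdot\hat x$ are valid. For $x\in A$ this is immediate, and for $x\notin A$ it follows from (6) and $H\delta+\Delta\ge d$. Both are at least $-2d$ on $P$. Put $j_0=2d(\lceil\log_2d\rceil+1)$. By Lemma 4.3,

$$|\xi_t\cdot\hat x|\le Hf+\Delta+1\quad\text{on }Q_{j_0},\text{ for every }t.$$

For $t\ge H$, the function $f_t=tf+\xi_t\cdot\hat x+\Delta$ is integral and valid, and on $Q_{j_0}$ it satisfies

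$$(t-H)f-1\le f_t\le(t+H)f+2\Delta+1. \tag{7}$$

In particular $f_H\ge0$ on $Q_{j_0+1}$.

Suppose that $f_t\ge0$ on $Q_j$, where $t\ge H$ and $j\ge j_0$. By (7), on $Q_j$ we have $f\ge-(2\Delta+1)/t$, and then $f_{2t}\ge-(4\Delta+3)$. By (5), doubling $t$ costs at most $4\Delta+3$ steps.

Let $D=|\det B|$ for a basis $B$ of $F$, so that $Df$ is integral. After $\lceil\log_2D\rceil=O(n\ln n)$ doublings we have $t\ge D$, and so $Df\ge-(2\Delta+1)$. Another $2\Delta+1$ steps give $f\ge0$. The total number of steps is $O(\Delta n\ln n)$, and Lemma 4.2 finishes the proof. □

### 4.2 Smith Normal Form of a Basis

Let $\sigma_1,\dots,\sigma_d$ be the invariant factors of a basis $B$, ordered so that $\sigma_{i+1}$ divides $\sigma_i$. Let $\Lambda_B$ be the lattice generated by the rows of $B$. For a positive integer $t$ put

$$\tau_B(t)=\prod_{i=1}^d\gcd(t,\sigma_i).$$

This is the number of elements of $\mathbb Z^d/B\mathbb Z^d$ annihilated by $t$. It is also the index of $\Lambda_B+t\mathbb Z^d$ in $\mathbb Z^d$.

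A large value of $\tau_B(t)$ can destroy rigidity. The bases of facets form a very small and biased sample of all bases, so we need such values to be superexponentially rare. Cokernels of random integer matrices are studied in [10]. The estimate we need is proved here directly. It begins with the standard device of a maximal dissociated set.

**Lemma 4.4** *Let $\Lambda\subseteq\mathbb Z^d$ be a lattice of index $L$ that contains $d$ linearly independent 0-1 vectors. Then $\Lambda$ contains at most $2^{d-m}$ vectors of $\{0,1\}^d$, for some $m\ge\frac{2\ln L}{3\ln d}$.*

*Proof.* Choose a maximal set $I$ of coordinates such that the 0-1 vectors supported on $I$ are distinct modulo $\Lambda$. Put $m=|I|$. Each 0-1 assignment outside $I$ has at most one 0-1 completion in $\Lambda$, which gives the bound $2^{d-m}$.

Let $j\notin I$. By maximality, two distinct 0-1 vectors supported on $I\cup\{j\}$ are congruent, and they must differ in coordinate $j$. So the unit vector $e_j$ is congruent to a vector $v_j\in\{0,\pm1\}^I$.

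Let $\psi:\mathbb Z^d\to\mathbb Z^I$ be the linear map that fixes $\mathbb Z^I$ and sends $e_j$ to $v_j$ for $j\notin I$. It preserves classes modulo $\Lambda$, so $\Lambda\cap\mathbb Z^I$ has index $L$ in $\mathbb Z^I$. The images of the $d$ given vectors lie in $\Lambda\cap\mathbb Z^I$, span $\mathbb R^I$, and have entries of absolute value at most $d$. Hadamard's inequality gives $L\le d^{3m/2}$. □

**Proposition 4.5** *Fix $0<\gamma\le1$. Call a basis exceptional if $\tau_B(t)>n^{3\gamma n}$ for some $1\le t\le4^n$. For large $n$, there are at most $2^{nd}n^{-\gamma^2n/40}$ exceptional bases.*

*Proof.* As in corank estimates for random matrices [8], we exhibit many rows that are nearly determined by the other rows.

*Step 1: small sets of candidates.* Let $1\le u\le4^n$, and let $Y$ be a family of at most $d$ vectors of $\{0,1\}^d$. Write $\langle Y\rangle$ for the group it generates. Let $N_u(Y)$ be the set of 0-1 vectors lying in a lattice of one of two kinds:

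- $\langle Y'\rangle+p\mathbb Z^d$, where $Y'\subseteq Y$, $|Y'|\le d/10$, and $p$ is a prime dividing $u$;
- $\langle Y\rangle+v\mathbb Z^d$, where $v$ divides $u$ and this lattice contains at most $2^{d-\gamma n/16}$ vectors of $\{0,1\}^d$.

There are at most $(10e)^{d/10}$ choices of $Y'$. A $k$-dimensional subspace of $\mathbb F_p^d$ contains at most $2^k$ vectors with 0-1 entries, because some $k$ coordinates determine the others (cf. [11]). The number of divisors of $u$ is $2^{o(n)}$, uniformly for $u\le4^n$. Since $20e<2^6$, for large $n$ we get

$$|N_u(Y)|\le2^{o(n)}\big(2^{0.6d}+2^{d-\gamma n/16}\big)\le2^{n-\gamma n/20}. \tag{8}$$

*Step 2: relations among the rows.* Let $B$ be exceptional, with rows $z_1,\dots,z_d$ and witness $t$. Put $r=\lceil\gamma\log_2n\rceil$ and $u=\gcd(t,\sigma_r)$. For $i\ge r$ we have $\gcd(u,\sigma_i)=\gcd(t,\sigma_i)$, and so

$$\tau_B(u)\ge\tau_B(t)/t^{r-1}>n^{\gamma n}. \tag{9}$$

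Write $EBE'=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $E$ and $E'$ unimodular. Since $u$ divides $\sigma_1,\dots,\sigma_r$, every integer combination $\omega$ of the first $r$ rows of $E$ satisfies

$$\sum_{i=1}^d\omega_iz_i\equiv0\pmod u. \tag{10}$$

Let $J$ be a set of fewer than $r$ indices. Some combination with relatively prime coefficients vanishes on $J$. Its entries $\omega_i$ are relatively prime as well, because $E$ is unimodular. Fix such an $\omega$.

*Step 3: a predictable row.* We claim that there is $i\notin J$ with

$$z_i\in N_u\big(\{z_j:j\notin J\cup\{i\}\}\big). \tag{11}$$

For each prime $p$ dividing $u$, the set $I_p=\{i:p\nmid\omega_i\}$ is nonempty and disjoint from $J$. If some $|I_p|\le d/10$, take $i\in I_p$. Solving (10) for $z_i$ modulo $p$ puts $z_i$ in a lattice of the first kind.

Otherwise $|I_p|>d/10$ for all these primes. Let $v_i$ be the largest divisor of $u$ that is coprime to $\omega_i$. Since $\tau_B$ is multiplicative on coprime arguments,

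$$\prod_{i=1}^d\tau_B(v_i)\ge\tau_B(u)^{d/10}.$$

By (9), some $i$ has $\tau_B(v_i)>n^{\gamma n/10}$. Then $v_i>1$, so $\omega_i\ne0$ and $i\notin J$. Solving (10) modulo $v_i$ gives

$$z_i\in\langle z_j:j\notin J\cup\{i\}\rangle+v_i\mathbb Z^d\subseteq\Lambda_B+v_i\mathbb Z^d.$$

The last lattice has index $\tau_B(v_i)$. By Lemma 4.4, for large $n$ it contains at most $2^{d-\gamma n/16}$ vectors of $\{0,1\}^d$. So $z_i$ lies in a lattice of the second kind, and (11) follows.

*Step 4: counting.* Starting from $J=\emptyset$ and applying (11) $r$ times, we find distinct indices $i_1,\dots,i_r$ with

$$z_{i_k}\in N_u\big(\{z_j:j\notin\{i_1,\dots,i_k\}\}\big),\qquad k=1,\dots,r. \tag{12}$$

Now draw the rows independently and uniformly from $\{1\}\times\{0,1\}^n$, and fix $u$ and $i_1,\dots,i_r$. Expose the other rows first, and then $z_{i_r},\dots,z_{i_1}$. By (8), the probability of (12) is at most $2^{-r\gamma n/20}\le n^{-\gamma^2n/20}$. There are at most $4^nd^r$ choices of $u$ and the indices. For large $n$, the probability of drawing an exceptional basis is therefore at most $n^{-\gamma^2n/40}$. □

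### 4.3 Total Weight of the Facets

Write $\tilde p=(1,2p_1-1,\dots,2p_n-1)$, and assume that all slacks are positive. By the definition of $g$,

$$U:=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{\tilde x}{s(x)}:x\in\{0,1\}^n\Big\}\Big)=\Big\{\lambda\tilde p:\ p\in[0,1]^n,\ 0\le\lambda\le\frac1{g(p)}\Big\}.$$

For an upper facet $F$, let $U_F$ be the part of $U$ with $p\in\bar F$. These sets partition $U$ up to measure zero. Integrating over $\lambda$ gives

$$\operatorname{vol}U_F=2^nw(F)/d.$$

The set $\bar F$ is covered by the simplices of the bases of $F$, and $g$ is affine on it. So $U_F$ is covered by the simplices with vertices $0$ and $\tilde x^i/s(x^i)$, one for each basis of $F$. Counting bases up to the order of their rows, we get

$$d!\operatorname{vol}U_F\le\sum_{B\text{ basis of }F}\frac{2^n|\det B|}{\prod_is(x^i)}. \tag{13}$$

**Lemma 4.6** *For random data, the following hold with probability tending to one.*

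*(a) All slacks lie in $[2^{-n}/n,\ 1-2^{-n}/n]$, and at most $n^8$ points $x$ have $s(x)\le3n^72^{-n}$.*

*(b) The set $U$ contains a Euclidean ball of radius $\rho=2^n/(8n^3\sqrt d)$.*

*(c) For an absolute constant $\kappa>0$,*

$$d!\operatorname{vol}U\ge\Big(\frac{\kappa\,2^n}{\sqrt n\,\ln^2n}\Big)^d.$$

*Proof.* Any two distinct vectors $\hat x$ are linearly independent integer vectors. Hence the slacks are uniform on $[0,1)$ and pairwise independent. Part (a) follows from Markov's inequality.

For $0<\mu\le2^n$ put

$$L_\mu=\{x:s(x)\le\mu2^{-n}\},\qquad\Sigma_\mu=\frac1\mu\sum_{x\in L_\mu}\tilde x\tilde x^T.$$

The expectation of $\Sigma_\mu$ is the identity matrix $I$. Each entry has variance at most $1/\mu$, and each diagonal entry equals $|L_\mu|/\mu$. Take $\mu=n\ln^2n$ and $\nu=n^3$. With probability tending to one, in the Frobenius norm,

$$|L_\mu|\le2\mu,\quad|L_\nu|\le2\nu,\quad\|\Sigma_\mu-I\|^2\le\frac n{\ln n},\quad\|\Sigma_\nu-I\|\le\frac12. \tag{14}$$

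For (b), let $\|v\|\le1/(2\sqrt d)$. For $x\in L_\nu$ put $\lambda_x=(1+\tilde x^T\Sigma_\nu^{-1}v)/\nu$, which lies in $[0,2/\nu]$. With $z=\nu^{-1}\sum_{x\in L_\nu}\tilde x$ we have

$$\sum_{x\in L_\nu}\lambda_x\tilde x=z+v,\qquad\sum_{x\in L_\nu}\lambda_xs(x)\le4\nu2^{-n}.$$

Hence $2^n(z+v)/(4\nu)\in U$. This is a ball of radius $\rho$, whose center we call $z_0$.

For (c), let $V$ consist of the vectors $2^n\tilde x/\mu$ with $x\in L_\mu$, together with $\rho e_1,\dots,\rho e_d$. Each $v\in V\cup\{0\}$ satisfies $v\in U$ or $z_0+v\in U$. In both cases $(z_0+v)/2\in U$. For large $n$ we have $|V|\le3\mu$ and

$$\sum_{v\in V}vv^T=\frac{4^n}\mu(\Sigma_\mu+\beta I),\qquad\beta=\frac{\mu}{64n^6d}\ge n^{-7}.$$

The matrix $\Sigma_\mu$ is positive semidefinite, and by (14) at most $4n/\ln n$ of its eigenvalues are below $1/2$. So $\det(\Sigma_\mu+\beta I)\ge2^{-d}e^{-28n}$.

The set $V$ has at most $(3e\mu/d)^d$ subsets of size $d$. By the Cauchy-Binet formula, one of them has determinant at least $(\kappa'2^n\sqrt d/\mu)^d$ in absolute value, with $\kappa'>0$ absolute. The simplex it spans with the origin, scaled by $1/2$ and translated by $z_0/2$, lies in $U$. This proves (c). □

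### 4.4 Proof of Theorem 2.1

Assume the conclusions of Lemma 4.6. Part (ii) follows from Theorem 4.1 with $\delta=n^72^{-n}$, since then $|A|\le n^8$.

For part (i), put $\gamma=\epsilon/5$ and $R=\lceil n^{1/2-4\gamma}\rceil$. We bound the weight of two kinds of facets.

*Deep facets.* Let $U^\circ=(1-n^{-2})U+n^{-2}z_0$, with $z_0$ the center of the ball in Lemma 4.6(b). Every point of $U^\circ$ is the center of a ball of radius $\rho/n^2$ inside $U$, and $\operatorname{vol}U^\circ\ge(1-d/n^2)\operatorname{vol}U$.

For an upper facet $F$ with inequality $y\le\pi\cdot\hat x$, define $\ell\in\mathbb R^d$ by $\ell\cdot\tilde p=(\theta-\pi)\cdot\hat p$. This function of $p$ is at most $g(p)$, with equality on $\bar F$. So $\ell\cdot z\le1$ on $U$ and $\ell\cdot z\ge0$ on $U_F$. If $U_F$ meets $U^\circ$, it follows that $\|\ell\|\le n^2/\rho$. For large $n$ this gives

$$\operatorname{dep}(F)\le\sqrt d\,\|\ell\|\le8dn^52^{-n}\le\tfrac12n^72^{-n}.$$

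The facets of larger depth therefore carry at most a fraction $d/n^2$ of the weight.

*Shallow facets without a rigid basis.* If $B$ belongs to a shallow facet $F$, then $s(x^i)\le\operatorname{dep}(F)$ for each row. So all slacks of $B$ lie in $T=[2^{-n}/n,\ n^72^{-n}]$. Let

$$Z=\sum_B\frac{2^n|\det B|}{\prod_is(x^i)},$$

where the sum is over all bases, up to row order, that are not $R$-rigid and have all their slacks in $T$. By (13), the facets under consideration satisfy $\sum_F\operatorname{vol}U_F\le Z/d!$. We estimate the unconditional expectation of $Z$.

Fix a basis $B$. The vector $B\theta$ is uniform in $\mathbb R^d/B\mathbb Z^d$. Hence its fractional part $(s(x^i))_i$ is uniform on $[0,1)^d$, the class of $\eta_B$ is uniform in $G=\mathbb Z^d/B\mathbb Z^d$, and the two are independent. Rigidity depends only on this class.

For fixed $t$ and $k$, the equation $t\eta_B=-k$ in $G$ holds with probability at most $\tau_B(t)/|\det B|$. The number of vectors $k$ allowed in (3) is $\binom{dR+d}{d}\le(6R)^d$. If $B$ is not exceptional, we obtain

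$$|\det B|\cdot\Pr(B\text{ is not }R\text{-rigid})\le4^n(6R)^dn^{3\gamma n}.$$

If $B$ is exceptional, the left side is at most $d^{d/2}$. Also $\int_Tds/s=8\ln n$. Proposition 4.5 now gives

$$\mathbb EZ\le2^n(8\ln n)^d\,\frac{2^{nd}}{d!}\Big(4^n(6R)^dn^{3\gamma n}+d^{d/2}n^{-\gamma^2n/40}\Big)\le\Big(\frac{C'\,2^n\ln n}{n^{1/2+\gamma^2/40}}\Big)^d,$$

with $C'$ absolute. Here we used $d!\ge(d/e)^d$ and $Rn^{3\gamma}\le2n^{1/2-\gamma}$.

With probability at least $1-2^{-d}$, the value of $Z$ is at most $2^d$ times this bound. The factor $n^{\gamma^2/40}$ outgrows every power of $\ln n$. Comparing with Lemma 4.6(c), we get $Z\le2^{-d}d!\operatorname{vol}U$ for large $n$.

*Combining the bounds.* With probability tending to one, Lemma 4.6(a) holds together with the following property:

> (∗) The upper facets that have an $R$-rigid basis and depth at most $\frac12n^72^{-n}$ carry at least a fraction $1-d/n^2-2^{-d}$ of the weight.

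By Proposition 3.2, these facets have rank greater than $(R-1)n/4$ relative to $P^+$. For large $n$ this is at least $n^{3/2-\epsilon}$, which proves (i). □

### 4.5 Comparison with Other Valid Inequalities

**Proposition 4.7** *Under (2), an integral valid inequality with $y$-coefficient $t\ge1$ has rank at most $2n+2t$. If $t=1$, its rank is at most one.*

*Proof.* Let $f=c\cdot\hat x-ty$. At every vertex of the cube, $c\cdot\hat x\ge t\eta(x)>t\,\theta\cdot\hat x-t$. Hence $f>-t$ on $P$. The case $t=1$ follows from the definition of $P'$. The general case follows from (5) and Lemma 4.2. □

The inequalities of Families I and II in [9] are integral with $t=1$, so they have rank at most one. A Convex Hull inequality comes from an edge of a lattice polygon in the coordinates $(\sum_{j\in W}x_j,\ y)$. Its primitive integral form has $t\le n$, so its rank is at most $4n$. Under (2), the remark in [9, Section 4.5] that the proposed inequalities are not all rank one cuts can therefore concern only the Convex Hull inequalities.

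All three families hold on $P^+$. Thus adding them at the outset does not affect the lower bound. By contrast, every integral form of a facet with a rigid basis has $y$-coefficient greater than $4^n$, as one sees by taking $k=0$ in (3).

## 5 Application

The proof of Theorem 2.1 is stable under small changes of the data. This yields a version for integer data, and a version in which the only varying quantity is $a_y$.

**Corollary 5.1** *Fix $0<\epsilon\le1/2$, and let $M=\lfloor b/a_y\rfloor$.*

*(a) Let $a_y=N$ be an integer with $N\ge4^n$. Choose each $a_j$ uniformly from $\{N,\dots,2N-1\}$ and $b$ uniformly from $\{2nN,\dots,(2n+1)N-1\}$, all independently. Then both conclusions of Theorem 2.1 hold with probability tending to one.*

*(b) Let $a_1,\dots,a_n,b$ be positive and linearly independent over $\mathbb Q$, with $\sum_ja_j\le b$. The set of real $u>0$ for which both conclusions hold with $a_y=1/u$ has lower density $1-o(1)$. The error term depends only on $n$ and $\epsilon$, and tends to zero as $n\to\infty$.*

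*Proof.* Let $\Omega\subseteq\mathbb R^d/\mathbb Z^d$ be the set of $\theta$ satisfying Lemma 4.6(a) and (∗). Its measure tends to one. Let $\Omega^+$ be its open neighborhood of radius $4^{-n}$ in the maximum norm.

Consider data satisfying (2) whose vector $\theta'$ lies in $\Omega^+$. Choose a representative $\theta$ of a point of $\Omega$ with $\|\theta-\theta'\|_\infty<4^{-n}$. On the cube, $\theta\cdot\hat p$ and $\theta'\cdot\hat p$ differ by at most $d4^{-n}$.

By Lemma 4.6(a), for large $n$ the two vectors give the same function $\eta$. They therefore have the same upper facets and the same rigid bases. Slacks, depths and the function $g$ change by at most $d4^{-n}$. Since $g\ge2^{-n}/n$, each weight changes by a factor $1+O(n^32^{-n})$.

For $\theta'$, then, all slacks are at least $3^{-n}$, and at most $n^8$ points have slack at most $2n^72^{-n}$. The facets in (∗) remain shallow and carry at least a fraction $1-2/n$ of the weight. Proposition 3.2 and Theorem 4.1 give both conclusions.

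The data in (a) arise by multiplying the example of Section 2 by $N$ and rounding down. This moves $\theta$ by less than $4^{-n}$, which proves (a).

In (b), the line $u\mapsto u(b,-a_1,\dots,-a_n)$ is equidistributed modulo $\mathbb Z^d$ by the Kronecker-Weyl theorem. The lower density of its visits to the open set $\Omega^+$ is at least the measure of that set. Since (2) holds for all large $u$, part (b) follows. □

## 6 Conclusion

A binary minimal cover has Chvátal rank one. Adding a single light integer variable raises the typical rank to at least $n^{3/2-o(1)}$, even after all valid integral inequalities with $y$-coefficient up to $3^n$ have been added. Almost all of the weight $w$ lies on facets of rank $n^{3/2+o(1)}$. The effect is not caused by the range of $y$. In Corollary 5.1(a) we have $M=2n$, and under (2) the rank is $O(n^2\log n)$ however large $M$ is.

The lower bound is asymptotic and concerns exponentially shallow facets, so it is consistent with the good computational performance of the rank one cuts in [9]. The matching upper bound is proved for shallow facets, and we make no claim about most facets counted without weights. For the whole hull of a random instance, our bounds are $n^{3/2-o(1)}$ and $O(n^2\log n)$. Whether deeper facets can raise the typical exponent above $3/2$ remains open.
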